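# NORM-REGULARIZED DUAL ENCODERS MISS THE MINIMAX RATE FOR POINTWISE MUTUAL INFORMATION ESTIMATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A contrastive model scores a pair either with one joint-input network or with the inner product of two encoders. Under a constraint on the number of parameters, both designs are known to estimate Hölder-smooth pointwise mutual information (PMI) at the minimax rate. We show that this equivalence fails for wide networks regularized through the norm of their weights. We study global InfoNCE minimizers for two modalities with uniform marginals on $[0,1]^d$, $d\ge5$, and $\alpha$-Hölder PMI with $\alpha<d+3/2$. With one hidden ReLU layer, and up to logarithmic factors, joint-input networks attain the minimax rate $n^{-2\alpha/(2\alpha+2d)}$, whereas the exact rate of dual encoders is $n^{-2\alpha/(2\alpha+D_\star)}$ with $D_\star=3d(d+2)/(d+3)$. The lower bound allows unlimited width and embedding dimension, and it covers all regularization strengths when the batch size is at most a small power of $n$. Constraining the product of the two output layers restores the minimax rate. At any fixed depth and any batch size, with weight decay at least inverse polynomial in $n$, the learned score has approximate rank at most $n^{1/3+2/d}$. On one explicit distribution, such dual encoders have squared error at least $n^{-(d+7)/d^2}$, while a joint-input network achieves $O(n^{-1/2}\log n)$.

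## 1 INTRODUCTION

Dual encoders such as CLIP (Radford et al., 2021) embed each modality separately and compare the embeddings by an inner product. This makes retrieval cheap, since embeddings can be computed in advance. Joint-input networks, also called cross-encoders, are more expensive and often more accurate. Menon et al. (2022) gave empirical evidence that the gap is one of generalization, and that large dual encoders do not lack expressive power. This raises a basic question: does separating the modalities increase the number of pairs needed for learning?

Anonymous (2026) recently provided a framework in which this question has a precise form. They treat the minimizer of the InfoNCE loss (Oord et al., 2018) as an estimator of PMI, and prove that joint-input networks and dual encoders are both minimax optimal over Hölder classes, up to logarithms. Their classes limit the number of nonzero parameters. Large networks are usually dense and are regularized by weight decay, so it matters whether the conclusion survives when norm replaces size.

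We show that it does not. A score computed by two encoders factors through four Hilbert–Schmidt operators, so its $k$th singular value is at most of order $k^{-2}$ times the product of the layer norms. A score with $p$ comparable components and unit variance therefore costs at least order $p^{3/2}$. In high dimension, memorizing all $n$ training pairs costs only about $n^{1/2}$, because one encoder can store the data while the other stays simple. Memorization thus becomes affordable at $p\approx n^{1/3}$, although the sample could support $p\approx n^{1/2}$.

To turn this comparison into an exact rate, we also show that the noise fitted at larger norms necessarily appears in the test error. Our results concern global minimizers, uniform marginals on $[0,1]^d$, and $d\ge5$.

- For one hidden layer and $\alpha<d+3/2$, we determine the Hölder rate of optimally tuned dual encoders up to logarithms. Their effective dimension is $2d+d^2/(d+3)$, against $2d$ for joint-input networks. The lower bound covers the entire regularization path for batch sizes up to a small power of $n$.
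- In the same setting, we show that a different constraint on the output layers makes dual encoders minimax optimal up to logarithms.
- For every fixed depth and every batching scheme, we prove a cube-root bound on the approximate rank of the learned score, provided the weight decay or the training loss is at least inverse polynomial. It yields a fixed distribution on which dual encoders suffer the curse of dimensionality and joint-input networks do not.

## 2 RELATED WORK

**Statistical theory of contrastive learning.** Oko et al. (2025), Lin & Mei (2025), and Li et al. (2026) bound excess contrastive risk and derive downstream guarantees. Anonymous (2026) obtain fast rates for PMI estimation and a minimax lower bound. We adopt their statistical formulation and use their lower bound as a benchmark.

**Limits of dual encoders.** Several works ask which scores or rankings a given embedding dimension can represent (Weller et al., 2025; Rozonoyer et al., 2026; Bangachev et al., 2026; Stuart & Wolf, 2026). Zhao & Li (2026) show that dual encoders can save parameters on low-rank targets. Our embedding dimension is unlimited, and the obstruction comes from the sample size. Our rank bound is also related to the dimensional collapse studied by Jing et al. (2022).

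**Norm-regularized networks.** The function spaces of wide shallow networks were studied by Bach (2017) and Ongie et al. (2020). Yang & Zhou (2024) prove minimax rates for Hölder regression with such networks, and our joint-input bound is a contrastive analogue of their result. Parkinson et al. (2024) separate depths in sample complexity by comparing the norm needed to interpolate with the norm needed to approximate. Section 5 follows that strategy. Our overfitting argument follows the principle of Chatterjee (2014) that local complexity determines the error of a constrained estimator from below as well as from above.

**Factorized layers.** Penalizing two factors amounts to penalizing the nuclear norm of their product (Srebro et al., 2004). Salakhutdinov & Srebro (2010) showed that this can be polynomially suboptimal in matrix completion with nonuniform sampling. Khodak et al. (2021) proposed penalizing the Frobenius norm of the product. Section 4.3 gives a minimax justification for that idea in contrastive learning.

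## 3 PROBLEM SETUP

### 3.1 InfoNCE loss and PMI error

Fix $d\ge5$ and let $Q$ be the uniform law on $[0,1]^d\times[0,1]^d$. Let $\mathcal P_M$ consist of the laws $P$ with uniform marginals whose PMI $s^\star=\log(dP/dQ)$ satisfies $\|s^\star\|_\infty\le M$. Let $\mathcal P_{\alpha,M}$ be the subclass with Hölder norm $\|s^\star\|_{C^\alpha}\le M$.

We observe $n=NK$ independent pairs $(X_i,Y_i)$ from $P$, arranged in $N$ batches of size $K\ge2$. Write $j\sim i$ when $j$ lies in the batch of $i$, including $j=i$, and put $s_{ij}=s(X_i,Y_j)$. The empirical InfoNCE loss, shifted so that its infimum is zero, is

$$\widehat L_K(s)=\frac1{2n}\sum_{i=1}^n\Big[\log\sum_{j\sim i}e^{s_{ij}-s_{ii}}+\log\sum_{j\sim i}e^{s_{ji}-s_{ii}}\Big].\tag{1}$$

Anonymous (2026) measure accuracy by $\mathrm{Err}_Q(s)=\mathrm{Var}_Q(s-s^\star)$. Since we impose no uniform bound on scores, we mainly use its Huber version

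$$\mathrm{Err}(s)=\inf_{b\in\mathbb R}\int\psi(s-s^\star-b)\,dQ,\qquad \psi(u)=\min\{u^2,|u|\}.$$

The two errors are comparable on uniformly bounded scores. In general, $\mathrm{Err}$ is at most $\mathrm{Err}_Q$ and at most a constant times the excess population InfoNCE risk (Lemma A.1). Lower bounds on $\mathrm{Err}$ therefore apply to both.

By Anonymous (2026, Theorem 4.6), whose construction has uniform marginals, every estimator has worst-case expected $\mathrm{Err}_Q$ of order at least $n^{-2\alpha/(2\alpha+2d)}$ over $\mathcal P_{\alpha,M}$. The same holds for $\mathrm{Err}$, since an estimator can be replaced by a nearly closest PMI function in the class.

Constants $c,C>0$ may change between lines. They depend only on $d,\alpha,M$ and the fixed parameters $L,A$ introduced below. Throughout, $n$ exceeds such a constant, and *with high probability* means with probability at least $1-C/\log n$.

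### 3.2 Norm-constrained score classes

With $\tilde x=(x,1)$, a ReLU network of depth $L$ and its norm are

$$f(x)=W_L\big(W_{L-1}\cdots(W_1\tilde x)_+\cdots\big)_+,\qquad \nu(f)=\prod_{l=1}^L\|W_l\|_F .$$

Thus $L=2$ means one hidden layer. Allowing all widths and all embedding dimensions, define

$$\mathcal S^L_{\rm net}(R)=\overline{\{h(x,y):\nu(h)\le R\}},\qquad \mathcal S^L_{\rm IP}(R)=\overline{\{\langle f(x),g(y)\rangle:\nu(f)\nu(g)\le R\}}.$$

Here $f,g,h$ have depth $L\ge2$, $h$ is scalar, and the closures are in the uniform norm. A fixed temperature is absorbed into the radius $R$. The classes are compact by the Arzelà–Ascoli theorem, so $\widehat L_K$ has minimizers over them.

The minimum is already attained at widths bounded in terms of $n$ and $L$. To see this, project onto the span of the training embeddings and prune the hidden layers from the top down by Carathéodory's theorem. Our results therefore also apply to sufficiently wide finite networks.

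These minimizers include all weight-decay solutions. Let $\|\theta\|^2$ be the sum of the squared weights of both encoders. Rescaling layers without changing the score reduces $\|\theta\|^2$ to its minimum $2L\{\nu(f)\nu(g)\}^{1/L}$. Hence a global minimizer of $\widehat L_K+\lambda\|\theta\|^2$ minimizes $\widehat L_K$ over $\mathcal S^L_{\rm IP}(R)$ at its own radius $R=\nu(f)\nu(g)$.

## 4 EXACT RATES FOR NETWORKS WITH ONE HIDDEN LAYER

In this section, $0<\alpha<d+3/2$. Define

$$D_\star=\frac{3d(d+2)}{d+3}=2d+\frac{d^2}{d+3},\qquad \delta_n=n^{-\frac{\alpha}{2\alpha+D_\star}},\qquad \gamma=\frac{d+3}{2d},\qquad R_n=n^\gamma\delta_n^{2+3/d}.$$

### 4.1 Upper bounds

We first give the rates attained with a well-chosen radius.

**Theorem 4.1.** *For each of the classes $\mathcal S^2_{\rm net}(R)$ and $\mathcal S^2_{\rm IP}(R)$, there is a radius depending only on $n,d,\alpha,M$ with the following property. For every $P\in\mathcal P_{\alpha,M}$ and every batch size, with high probability, every minimizer $\widehat s$ satisfies*

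$$\mathrm{Err}(\widehat s)\le C\,n^{-\frac{2\alpha}{2\alpha+D}}\log^6n,\tag{2}$$

*where $D=2d$ for joint-input networks and $D=D_\star$ for dual encoders.*

Appendix C.1 contains the proof. The radius used for dual encoders is of order $R_n$. We next show that no other radius improves the exponent.

### 4.2 A matching lower bound along the regularization path

Small radii fail because they force rapid spectral decay. Let $\sigma_1(s)\ge\sigma_2(s)\ge\cdots$ be the singular values of the integral operator with kernel $s$ on $L^2([0,1]^d)$.

**Proposition 4.2.** *Let $\beta=3/2$ if $L=2$ and $\beta=1$ if $L>2$. Every $s\in\mathcal S^L_{\rm IP}(R)$ satisfies $\sigma_k(s)\le CR\,k^{-2-2\beta/d}$ for all $k\ge1$.*

This is proved in Appendix B.2. Large radii fail because the minimizer fits noise. Such overfitting could in principle be harmless, if it were confined to narrow spikes around the training pairs. The next result excludes this for every distribution in the class.

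**Proposition 4.3.** *There is a constant $C_0$ such that, for every $P\in\mathcal P_{\alpha,M}$, the following holds with high probability. Whenever $R\ge R_n\log^{C_0}n$ and either $K\le\delta_n^{-1/2}$ or $R\le n^\gamma$, every minimizer over $\mathcal S^2_{\rm IP}(R)$ satisfies $\mathrm{Err}(\widehat s)\ge\delta_n^2$.*

The proof, in Appendix C.2, adds a rank-one score correlated with the sampling noise to an approximation of $s^\star$. A minimizer must fit the sample at least as well as this competitor. A local complexity bound shows that no score in the class that is close to $s^\star$ can do so. Together, the two propositions give our main result.

**Theorem 4.4.** *For every sufficiently large $n$, there is $P\in\mathcal P_{\alpha,M}$ such that the following holds. If $2\le K\le\delta_n^{-1/2}$, then with high probability, simultaneously for all $R>0$ and all minimizers $\widehat s$ over $\mathcal S^2_{\rm IP}(R)$,*

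$$\mathrm{Err}(\widehat s)\ge n^{-\frac{2\alpha}{2\alpha+D_\star}}\log^{-C}n .$$

*For arbitrary $K$, the same conclusion holds simultaneously for all $R\le n^\gamma$.*

See Appendix C.3 for the proof. Because the bound is simultaneous, it applies to a weight decay chosen by validation, or even with knowledge of $P$. For $K\le\delta_n^{-1/2}$, reaching error $\varepsilon$ thus takes dual encoders a factor $\varepsilon^{-d^2/(2\alpha(d+3))}$ more pairs than joint-input networks in the worst case, up to logarithms.

### 4.3 Restoring the minimax rate

The loss comes from charging for the two output layers separately. For $f(x)=W_2(W_1\tilde x)_+$ and $g(y)=V_2(V_1\tilde y)_+$, define

$$\mathcal S_{\rm prod}(R)=\overline{\big\{\langle f(x),g(y)\rangle:\|W_1\|_F\,\|W_2^\top V_2\|_F\,\|V_1\|_F\le R\big\}}.$$

These scores are still dual encoders of unrestricted width and embedding dimension.

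**Theorem 4.5.** *The conclusion of Theorem 4.1 holds for $\mathcal S_{\rm prod}(R)$ with $D=2d$.*

We prove this together with Theorem 4.1 in Appendix C.1.

### 4.4 Comparison with related work: size versus norm

At resolution $1/m$, a Hölder PMI has about $m^{2d}$ degrees of freedom. The dual encoders of Anonymous (2026) have about that many nonzero parameters, which also limits the amount of noise they can fit.

A norm constraint prices signal and noise differently. Approximating the PMI at this resolution costs $m^{3(d+2)/2-\alpha}$ in the worst case (Lemmas B.2 and B.4). A rank-one score with $T$ freely chosen signs and amplitude $m^{-\alpha}$ costs only $m^{-\alpha}T^\gamma$. The budget needed for the signal therefore buys $T=m^{D_\star}$ degrees of freedom for noise. The product constraint lowers the cost of the signal by $m^{d/2}$ and leaves the cost of this rank-one score unchanged, which brings $T$ back to $m^{2d}$.

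## 5 IMPLICATIONS FOR DEEP DUAL ENCODERS

We now allow any fixed depth $L\ge2$. Fix $A>0$, and call a dual-encoder score $\widehat s$ *moderately regularized* if one of the following holds:

- It globally minimizes $\widehat L_K+\lambda\|\theta\|^2$ over all widths and embedding dimensions, for some $\lambda\ge n^{-A}$.
- It minimizes $\widehat L_K$ over some $\mathcal S^L_{\rm IP}(R)$, and $\widehat L_K(\widehat s)\ge n^{-A}$.

In Theorem 5.1 and the lower bounds that follow, $\widehat L_K$ may be replaced by any weighted average of losses of batches drawn from the sample. This includes full-batch training and the average over all reshufflings.

### 5.1 A cube-root bound on the learned rank

**Theorem 5.1.** *For every $P\in\mathcal P_M$ and every batch size, with high probability, every moderately regularized score lies in $\mathcal S^L_{\rm IP}(Cn^{(d+7)/(2d)}\log^2n)$. Consequently,*

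$$\sigma_k(\widehat s)\le C\,n^{\frac{d+7}{2d}}\,k^{-2-2/d}\log^2n\qquad\text{for all }k\ge1,\tag{3}$$

*and $\widehat s$ is within $o(1)$ in $L^2(Q)$ of a score of rank at most $n^{1/3+2/d}$.*

Theorem 5.1 requires no smoothness and holds for each distribution separately. For Hölder PMI in high dimension, it shows that neither depth nor large batches remove the loss found in Section 4.

**Corollary 5.2.** *Let $d>4\alpha+17$. For every sufficiently large $n$, there is $P\in\mathcal P_{\alpha,M}$ such that, for every batch size, with high probability, all moderately regularized scores satisfy*

$$\mathrm{Err}(\widehat s)\ge n^{-\frac{2\alpha}{3d-2\alpha-17}}.$$

*Conversely, there is a radius such that, for every $P\in\mathcal P_{\alpha,M}$, with high probability, the minimizers of (1) over $\mathcal S^L_{\rm IP}(R)$ are moderately regularized and satisfy $\mathrm{Err}(\widehat s)\le Cn^{-2\alpha/(3d+2\alpha+6)}\log n$.*

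Both results are proved in Appendix D.1. For fixed $\alpha$, the effective dimension is $3d+O(1)$ at every depth.

### 5.2 Separation on a fixed distribution

Bound (3) applies however simple the PMI is to describe. Let $P^\circ$ have PMI

$$s^\star(x,y)=\Big(\tfrac1{16}-\operatorname{dist}(x-y,\mathbb Z^d)^2\Big)_+-b_0,$$

where $b_0$ normalizes the density. This law has uniform marginals and favors pairs that are close on the torus.

**Proposition 5.3.** *Under $P^\circ$, for every batch size, the following statements hold with high probability.*

*(i) For a constant radius $R$, every minimizer of (1) over $\mathcal S^3_{\rm net}(R)$ has $\mathrm{Err}_Q(\widehat s)\le Cn^{-1/2}\log n$.*

*(ii) Every moderately regularized dual-encoder score of depth $L$ has $\mathrm{Err}_Q(\widehat s)\ge n^{-(d+7)/d^2}$.*

Appendix D.2 gives the proof. As $\varepsilon\to0$, about $\varepsilon^{-2}$ pairs suffice for the joint-input network to reach error $\varepsilon$, while these dual encoders need at least $\varepsilon^{-(d-7)}$.

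## 6 DISCUSSION

Under standard norm regularization, separating the modalities has a polynomial statistical cost even when the embedding dimension is unlimited. With one hidden layer, we identified the exponent of this cost and removed it by changing the constraint on the output layers.

Several cases remain open. We have not determined the exact exponent for deeper encoders, or for large batches at radii above $n^\gamma$. Our upper bounds concern norm constraints, and we do not claim that a weight-decay penalty reaches the same radii. We also do not treat unequal input dimensions, normalized embeddings, or the solutions selected by stochastic gradient methods.

## A PROPERTIES OF THE EMPIRICAL INFONCE LOSS

This appendix controls the loss around $s^\star$ with constants that do not depend on the size of the perturbation. We use symmetrization, contraction, and the inequalities of Hoeffding, Bernstein, and McDiarmid in their standard forms (Boucheron et al., 2013).

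For a bounded function $\Delta$, put $V(\Delta)=\inf_b\int\psi(\Delta-b)\,dQ$ and $\|\Delta\|_\circ=\inf_b\|\Delta-b\|_{L^1(Q)}$. The function $\psi$ is 2-Lipschitz, and

$$\psi(u+v)\le4\psi(u)+4\psi(v),\qquad \|\Delta\|_\circ\le V(\Delta)^{1/2}+V(\Delta).\tag{4}$$

Let $\pi_{ij}\propto e^{s^\star_{ij}}$ and $\bar\pi_{ij}\propto e^{s^\star_{ji}}$ be normalized over $j\sim i$. These weights lie in $[e^{-2M}/K,e^{2M}/K]$. Define

$$G\Delta=\frac1{2n}\sum_i\sum_{j\sim i}\big\{\pi_{ij}(\Delta_{ii}-\Delta_{ij})+\bar\pi_{ij}(\Delta_{ii}-\Delta_{ji})\big\},\tag{5}$$

$$\widehat V(\Delta)=\frac1{nK^2}\sum_i\sum_{j,l\sim i}\big\{\psi(\Delta_{ij}-\Delta_{il})+\psi(\Delta_{ji}-\Delta_{li})\big\},$$

and let $\bar V=\mathbb E\widehat V$. All three functionals ignore additive constants.

### A.1 Curvature

**Lemma A.1.** *For every bounded $\Delta$,*

$$c\,\widehat V(\Delta)\le\widehat L_K(s^\star+\Delta)-\widehat L_K(s^\star)+G\Delta\le\tfrac12\|\Delta\|_\infty^2.\tag{6}$$

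*Moreover, $\mathbb E\,G\Delta=0$ and $\bar V(\Delta)\ge cV(\Delta)$.*

*Proof.* Row $i$ contributes $(2n)^{-1}\log\mathbb E_\pi e^Z$ to the middle of (6), where $Z$ equals $\Delta_{ij}-\sum_l\pi_{il}\Delta_{il}$ with probability $\pi_{ij}$. Columns are analogous. Hoeffding's lemma gives the upper bound.

For the lower bound, put $w=\mathbb E_\pi\psi(Z)$. The inequality $e^z\ge1+z+\psi(z)/e$ gives $\mathbb E_\pi e^Z\ge1+w/e$. Since $\mathbb E_\pi Z_+=\mathbb E_\pi|Z|/2\ge w/2$, we also have $\mathbb E_\pi e^Z\ge\mathbb E_\pi e^{Z_+}-1\ge e^{w/2}-1$. Hence $\log\mathbb E_\pi e^Z\ge cw$. By (4) and the lower bound on the weights, $w\ge cK^{-2}\sum_{j,l}\psi(\Delta_{ij}-\Delta_{il})$. This proves (6).

Write $r=e^{s^\star}$. Given all the $Y$'s, the $X_i$ are independent with densities $r(\cdot,Y_i)$. The row terms of one batch in (5) therefore have total conditional mean proportional to

$$\sum_i\int r(x,Y_i)\Big\{\Delta(x,Y_i)-\frac{\sum_jr(x,Y_j)\Delta(x,Y_j)}{\sum_jr(x,Y_j)}\Big\}dx=0.\tag{7}$$

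The columns are treated in the same way, so $\mathbb E\,G\Delta=0$.

Finally, at least half of the pairs $(j,l)$ have $j\ne l$, and then $(X_i,Y_j,Y_l)$ has density at least $e^{-M}$. For independent uniform $X,X',Y,Y'$, this gives

$$\bar V(\Delta)\ge c\,\mathbb E\big[\psi\big(\Delta(X,Y)-\Delta(X,Y')\big)+\psi\big(\Delta(X,Y')-\Delta(X',Y')\big)\big].$$

By (4), the right side is at least $c\,\mathbb E\psi(\Delta(X,Y)-\Delta(X',Y'))\ge cV(\Delta)$. □

### A.2 Symmetrization and a general error bound

For a class $\mathcal D$, let

$$\mathfrak R(\mathcal D)=\sup\ \frac1n\,\mathbb E\sup_{\Delta\in\mathcal D}\Big|\sum_{i\le n'}\epsilon_i\Delta(Z_i)\Big|.$$

Here the $\epsilon_i$ are independent random signs. The outer supremum is over $n'\le n$ and i.i.d. points $Z_i$ with density at most $e^M$.

**Lemma A.2.** *We have $\mathbb E\sup_{\mathcal D}|G|+\mathbb E\sup_{\mathcal D}|\widehat V-\bar V|\le C\mathfrak R(\mathcal D)$.*

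*Proof.* Write $i+t$ for a cyclic shift within the batch of $i$. For fixed $t,u$, each index set $\{i,i+t,i+u\}$ meets at most six others. We can therefore split the indices $i$ into seven groups within which these sets are disjoint.

For the row part of $G$, condition on the $Y$'s. The rows are independent and have total mean zero by (7), so symmetrization applies. Write $\sum_j\pi_{ij}\Delta_{ij}$ as the average over $t$ of $K\pi_{i,i+t}\Delta_{i,i+t}$. The contraction principle removes the bounded coefficients $K\pi_{i,i+t}$. Within each group, the points $(X_i,Y_{i+t})$ are i.i.d. from $P$ or $Q$, which gives the bound $C\mathfrak R(\mathcal D)$.

The row part of $\widehat V$ is the average over $t,u$ of $n^{-1}\sum_i\psi(\Delta_{i,i+t}-\Delta_{i,i+u})$. Within each group, symmetrize, remove $\psi$ by contraction, and split the difference. The column parts are identical. □

**Lemma A.3.** *Let $s_0\in\mathcal S$ satisfy $\|s_0-s^\star\|_\infty\le\delta\le\rho$. Suppose that $\mathcal D$ contains, up to an additive constant, every $\Delta=u(s-s_0)$ with $s\in\mathcal S$, $0\le u\le1$, and $V(\Delta)\le\rho^2$. With probability at least $1-C\{\mathfrak R(\mathcal D)+\delta^2\}/\rho^2$, every minimizer over $\mathcal S$ has $\mathrm{Err}(\widehat s)\le8\rho^2$.*

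*Proof.* By (4), it suffices to show $V(\widehat s-s_0)\le\rho^2$. If this fails, choose $\Delta=u(\widehat s-s_0)$ with $V(\Delta)=\rho^2$. The loss is convex in the score, so $\widehat L_K(s_0+\Delta)\le\widehat L_K(s_0)$. Applying (6) to both sides gives

$$c\,\widehat V(\Delta+s_0-s^\star)\le G\Delta+\delta^2/2.$$

By (4), $\widehat V(\Delta)\le C(|G\Delta|+\delta^2)$. Thus

$$c\rho^2\le\bar V(\Delta)\le C\big\{\sup_{\mathcal D}|G|+\sup_{\mathcal D}|\widehat V-\bar V|+\delta^2\big\}.$$

Lemma A.2 and Markov's inequality bound the probability of this event. □

## B NORM-CONSTRAINED RELU CLASSES

### B.1 Constructing networks

Let $\mathbb H_q$ be the Sobolev space $H^{(q+3)/2}(\mathbb R^q)$. For a finite sum $s=\sum_kf_k\otimes g_k$ with $f_k,g_k\in C_c^\infty(\mathbb R^d)$, let $\|s\|_{\rm nuc}$ and $\|s\|_{\rm HS}$ be its nuclear and Hilbert–Schmidt norms as an element of $\mathbb H_d\otimes\mathbb H_d$. Functions are identified with their restrictions to the cube when used as scores. The scalar part of the next lemma is known (Ongie et al., 2020; Mao et al., 2024).

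**Lemma B.1.** *Every $F\in C_c^\infty(\mathbb R^{2d})$ belongs to $\mathcal S^2_{\rm net}(C\|F\|_{\mathbb H_{2d}})$. Every $s$ as above belongs to $\mathcal S^L_{\rm IP}(C\|s\|_{\rm nuc})$ and to $\mathcal S_{\rm prod}(C\|s\|_{\rm HS})$.*

*Proof.* For $F\in C_c^\infty(\mathbb R^q)$, Fourier inversion in polar coordinates gives

$$F(x)=\int_{\mathbb S^{q-1}}F_u(u\cdot x)\,du,\qquad F_u(t)=c_q\int_{\mathbb R}\widehat F(\xi u)|\xi|^{q-1}e^{i\xi t}\,d\xi .$$

Plancherel's identity yields $\int\|F_u\|_{H^2(\mathbb R)}^2\,du\le C\|F\|_{\mathbb H_q}^2$. For $|t|\le T=\sqrt q$,

$$F_u(t)=F_u(-T)+F_u'(-T)(t+T)_++\int_{-T}^TF_u''(b)(t-b)_+\,db,$$

and the first two coefficients are bounded by $C\|F_u\|_{H^2}$. Consequently $F(x)=\int a_F(\omega)(w_\omega\cdot\tilde x)_+\,\mu(d\omega)$ on the cube. Here $\mu$ is a fixed finite measure, $|w_\omega|\le C$, and $F\mapsto a_F$ is a bounded linear map from $\mathbb H_q$ to $L^2(\mu)$.

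Partition the parameter space into finitely many sets $E_j$ on which $w_\omega$ is within $\varepsilon$ of a vector $w_j$. Give $W_1$ the rows $\mu(E_j)^{1/2}w_j$, and put $(\mathcal TF)_j=\mu(E_j)^{-1/2}\int_{E_j}a_F\,d\mu$. Then $\|W_1\|_F\le C$ and $|\mathcal TF|\le C\|F\|_{\mathbb H_q}$. The networks $\langle\mathcal TF,(W_1\tilde x)_+\rangle$ converge uniformly to $F$ as $\varepsilon\to0$. This proves the first claim.

For $s$, use this first layer in both encoders and set $\Gamma=\sum_k(\mathcal Tf_k)(\mathcal Tg_k)^\top$. Boundedness of $\mathcal T$ gives $\|\Gamma\|_*\le C\|s\|_{\rm nuc}$ and $\|\Gamma\|_F\le C\|s\|_{\rm HS}$. The singular value decomposition factors $\Gamma=W_2^\top V_2$ with $\|W_2\|_F\|V_2\|_F=\|\Gamma\|_*$. For $L>2$, prepend identity layers. They preserve $\tilde x\ge0$, and each multiplies the norm by $\sqrt{d+1}$. □

**Lemma B.2.** *Let $P\in\mathcal P_{\alpha,M}$ with $\alpha<d+3/2$. For every $m\ge1$, there is a finite sum $s_0$ as above with $\|s_0-s^\star\|_\infty\le Cm^{-\alpha}$ on the cube and*

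$$\|s_0\|_{\mathbb H_{2d}}\le Cm^{d+3/2-\alpha},\qquad \|s_0\|_{\rm HS}\le Cm^{d+3-\alpha},\qquad \|s_0\|_{\rm nuc}\le Cm^{3(d+2)/2-\alpha}.$$

*Proof.* Extend $s^\star$ to a function with period 3 in each coordinate and Hölder norm at most $C$. Jackson's theorem gives trigonometric polynomials $T_j$ of coordinate degree at most $2^j$ with uniform error at most $C2^{-j\alpha}$. Put $T_{-1}=0$, fix $\zeta\in C_c^\infty(\mathbb R^d)$ equal to one on the cube, and set $b_j=(\zeta\otimes\zeta)(T_j-T_{j-1})$.

A trigonometric polynomial $v$ on $\mathbb R^d$ of degree at most $2^j$ satisfies $\|\zeta v\|_{\mathbb H_d}\le C2^{j(d+3)/2}\|v\|_{L^2([0,3]^d)}$. This follows from Parseval's identity for integer Sobolev orders and interpolation between them. The tensor product of this bound, and its version on $\mathbb R^{2d}$, give

$$\|b_j\|_{\rm HS}\le C2^{j(d+3-\alpha)},\qquad \|b_j\|_{\mathbb H_{2d}}\le C2^{j(d+3/2-\alpha)}.$$

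Since $b_j$ has rank at most $C2^{jd}$, we have $\|b_j\|_{\rm nuc}\le C2^{jd/2}\|b_j\|_{\rm HS}$. Take $s_0=\sum_{2^j\le m}b_j$ and sum the geometric series. □

We also need sums of bumps. Let $F=\sum_iz_i\varphi((\cdot-x_i)/\rho_i)$ have disjointly supported terms, with a fixed $\varphi\in C_c^\infty$, vectors $z_i$, and $\rho_i\le\sqrt d$. For integer $k$, $\|F\|_{H^k}^2\le C\sum_i|z_i|^2\rho_i^{d-2k}$. It follows that

$$\|F\|_{\mathbb H_d}^2\le C\Big(\sum_i|z_i|^2\rho_i^{-2}\Big)^{1/2}\Big(\sum_i|z_i|^2\rho_i^{-4}\Big)^{1/2}.\tag{8}$$

For odd $d$ this is the Cauchy–Schwarz inequality. For even $d$ it is interpolation between the orders $(d+2)/2$ and $(d+4)/2$. The next construction uses nearest-neighbor radii, as in Rakhlin & Zhai (2019).

**Lemma B.3.** *Let $P\in\mathcal P_M$. With high probability, some $s^\circ\in\mathcal S^L_{\rm IP}(n^\gamma K^{2/d}\log n)$ satisfies $s^\circ_{ii}=0$ for all $i$ and $s^\circ_{ij}\le-1$ for all distinct $j\sim i$.*

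*Proof.* Set $\rho_i=\frac12\min_{j\ne i}|X_i-X_j|$ and $a_i=\max_{j\sim i,\,j\ne i}|Y_i-Y_j|^{-2}$. Choose $\varphi$ supported in the open unit ball with $\varphi(0)=1$, and define

$$f(x)=-\sum_ia_i\big(|Y_i|^2,-2Y_i,1\big)\,\varphi\Big(\frac{x-X_i}{\rho_i}\Big),\qquad g(y)=\zeta(y)\big(1,y,|y|^2\big).$$

The score $s^\circ=\langle f,g\rangle$ has $s^\circ_{ij}=-a_i|Y_i-Y_j|^2$, as required.

Given the $Y$'s, the $X_j$ are independent with densities at most $e^M$, so $\mathbb P(\rho_i\le t\mid Y)\le Cnt^d$. Since $d>4$, integration gives $\mathbb E[\rho_i^{-k}\mid Y]\le Cn^{k/d}$ for $k=2,4$. Similarly, $\mathbb Ea_i^2\le CK^{4/d}$. By (8) and the Cauchy–Schwarz inequality,

$$\mathbb E\|s^\circ\|_{\rm nuc}^2\le C\,\mathbb E\|f\|_{\mathbb H_d}^2\le Cn^{2\gamma}K^{4/d}.$$

Apply Markov's inequality and Lemma B.1. □

### B.2 Singular values and an approximation lower bound

Let $\Pi_j$ be the orthogonal projection in $L^2([0,1]^q)$ onto functions that are affine on each dyadic cube of side $2^{-j}$, and put $\Pi_{-1}=0$. For $|w|\le1$,

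$$\|(I-\Pi_j)(w\cdot\tilde x)_+\|_2\le C2^{-3j/2}.\tag{9}$$

Indeed, the neuron is affine except on the cubes cut by a hyperplane. These have total volume at most $C2^{-j}$, and its oscillation on each is at most $C2^{-j}$.

*Proof of Proposition 4.2.* By continuity, it suffices to consider finite networks. Rescale all hidden layers to have unit Frobenius norm. Let $h,h'$ be the last hidden features of the two encoders, and define $Hv=\langle v,h(\cdot)\rangle$ and $H'v=\langle v,h'(\cdot)\rangle$. The operator with kernel $s$ is $H\Gamma H'^*$, where $\|\Gamma\|_*\le R$. Hence $\sigma_k(\Gamma)\le R/k$.

The Hilbert–Schmidt norm of $H$ is at most $\sqrt{d+1}$, and that of $(I-\Pi_j)H$ is at most $C2^{-\beta j}$. The latter follows from (9) when $L=2$. For $L>2$, it holds because $h$ is 1-Lipschitz.

Choose the largest $j$ with $\operatorname{rank}\Pi_j=(d+1)2^{jd}\le k/2$. Then

$$\tfrac k2\,\sigma_k(H)^2\le\sum_{i>k/2}\sigma_i(H)^2\le Ck^{-2\beta/d}.$$

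If no such $j$ exists, $k$ is bounded and the same estimate holds. Thus $\sigma_k(H),\sigma_k(H')\le Ck^{-1/2-\beta/d}$. The result follows from $\sigma_{3k-2}(H\Gamma H'^*)\le\sigma_k(H)\sigma_k(\Gamma)\sigma_k(H')$. □

Summing squares shows that every $s\in\mathcal S^L_{\rm IP}(R)$ has an approximation $s_k$ of rank at most $k$ with

$$\|s-s_k\|_{L^2(Q)}\le CR\,k^{-3/2-2\beta/d}.\tag{10}$$

To deduce a bound on the Huber error, we count sign patterns as in Alon et al. (1985). Warren (1968) proved that $u\ge v$ real polynomials of degree at most two in $v$ variables realize at most $(8eu/v)^v$ sign vectors in $\{-1,1\}^u$.

**Lemma B.4.** *For every sufficiently large integer $m$, there is $P\in\mathcal P_{\alpha,M}$ such that $\mathrm{Err}(s)\ge cm^{-2\alpha}$ for all $s\in\mathcal S^L_{\rm IP}(cm^{3d/2+2\beta-\alpha})$.*

*Proof.* Put $p=m^d$. By Warren's theorem, the $p\times p$ matrices of rank at most $r\le p/2$ realize at most $(4ep/r)^{2pr}$ patterns of nonzero signs. For $r=\lfloor c_1p\rfloor$ with $c_1$ small, this is at most $e^{p^2/16}$. A uniformly random sign matrix agrees with a fixed pattern on at least three quarters of its entries with probability at most $e^{-p^2/8}$.

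Hence there is a sign matrix $\vartheta$ with which no matrix of rank at most $r$ agrees in sign on three quarters of the entries. Zero entries cause no difficulty, since a small perturbation of the factors removes them.

Choose a smooth $\chi$ supported in $(0,1)^d$, with $\int\chi=0$, $|\chi|\le1$, and $\chi=1$ on a set $E$ of positive volume. Let $P$ have density

$$1+\varepsilon m^{-\alpha}\sum_{a,b\in\{0,\dots,m-1\}^d}\vartheta_{ab}\,\chi(mx-a)\chi(my-b).$$

Its marginals are uniform. For small $\varepsilon$, the derivatives of its logarithm of order $j\le\lceil\alpha\rceil$ are bounded by $C\varepsilon m^{j-\alpha}$. Interpolating between the two highest orders gives $\|s^\star\|_{C^\alpha}\le C\varepsilon$. Fix $\varepsilon$ so that $P\in\mathcal P_{\alpha,M}$.

Suppose that $s$ has radius at most $\eta m^{3d/2+2\beta-\alpha}$ and $\|s-s^\star\|_\circ\le\eta m^{-\alpha}$. Apply (10) with $k=r-1$ and subtract a constant. We obtain a function of rank at most $r$ within $C\eta m^{-\alpha}$ of $s^\star$ in $L^1(Q)$.

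Averaging over $u,v\in E$ gives a grid $\{((a+u)/m,(b+v)/m)\}_{a,b}$ on which its mean absolute error is at most $C\eta m^{-\alpha}$. On this grid, $s^\star$ has signs $\vartheta_{ab}$ and magnitude at least $\varepsilon m^{-\alpha}/2$. For small $\eta$, this contradicts the choice of $\vartheta$. The claim now follows from (4). □

### B.3 Local complexity

Let $\mathcal A_{2d}$ be the closed absolutely convex hull of the joint neurons $(w\cdot(x,y,1))_+$ with $|w|\le1$. Let $\mathcal A_d$ be the corresponding hull of the products $(w\cdot\tilde x)_+(v\cdot\tilde y)_+$ with $|w|,|v|\le1$. Expanding a score into these functions and applying the Cauchy–Schwarz inequality gives

$$\mathcal S^2_{\rm net}(R)\subseteq R\mathcal A_{2d},\qquad \mathcal S^2_{\rm IP}(R)\subseteq\mathcal S_{\rm prod}(R)\subseteq R\mathcal A_d.\tag{11}$$

For $q\in\{d,2d\}$, define $\mathcal D_q(R,\rho)=\{\Delta-b:\Delta\in R\mathcal A_q,\ b\in\mathbb R,\ \|\Delta-b\|_1\le\rho\}$.

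**Lemma B.5.** *For $n^{-1/2}\le t\le n^{1/4}$,*

$$\mathfrak R(\mathcal D_q(R,\rho))\le C\log^2n\,\big\{\rho(t+t^2)+Rn^{-1/2}(nt^2)^{-3/(2q)}\big\}.$$

*Proof.* Choose $J\ge0$ with $2^{Jq}\le nt^2<2^{(J+1)q}$. For joint neurons, let $\Pi=\Pi_J$ on $[0,1]^{2d}$. For products, use the construction of Smolyak (1963):

$$\Pi=\sum_{j=0}^J(\Pi_j-\Pi_{j-1})\otimes\Pi_{J-j},\qquad I-\Pi=(I-\Pi_J)\otimes I+\sum_{j=0}^J(\Pi_j-\Pi_{j-1})\otimes(I-\Pi_{J-j}).$$

In both cases, $\Pi$ fixes constants and has norm at most $C\log n$ on $L^\infty$. By (9), each generating function $\phi$ satisfies $\|(I-\Pi)\phi\|_2\le C2^{-3J/2}\log n$.

Bernstein's maximal inequality shows that a family $\mathcal F$ of at most $n^C$ functions satisfies

$$\mathfrak R(\mathcal F)\le C\log n\,\Big\{n^{-1/2}\max_{\phi\in\mathcal F}\|\phi\|_2+n^{-1}\max_{\phi\in\mathcal F}\|\phi\|_\infty\Big\}.\tag{12}$$

Apply this to the functions $(I-\Pi)\phi$ over a $1/n$-net of the neuron weights, and then take convex hulls. The contribution of $(I-\Pi)\mathcal D_q(R,\rho)$ is at most $CR\log^2n\,(2^{-3J/2}n^{-1/2}+n^{-1})$. The term $n^{-1}$ is absorbed because $2^{3J/2}\le n^{9/(4q)}\le n^{1/2}$.

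Next, $\Pi$ is a signed sum of at most $2J+1$ orthogonal projections. Each is onto polynomials of bounded degree on a partition into at most $nt^2$ congruent boxes. It has an orthonormal basis $(e)$ with at most $C$ functions supported in each box and $\|e\|_\infty\le Ct\sqrt n$. Thus $\sum_e|\langle\Delta,e\rangle|\le Ct\sqrt n\,\rho$ on $\mathcal D_q(R,\rho)$.

By (12), the basis has complexity at most $C(1+t)n^{-1/2}\log n$. Multiplying these bounds and summing over the projections gives $C\rho(t+t^2)\log^2n$. □

## C EXACT RATES FOR ONE HIDDEN LAYER

### C.1 Proofs of Theorems 4.1 and 4.5

By Lemmas B.1 and B.2, each class contains a score with uniform error at most $Cm^{-\alpha}$ at radius $R=Cm^{\kappa-\alpha}$. The values of $\kappa$, and of $q$ in (11), are as follows.

| Class | $\kappa$ | $q$ | $D=2q\kappa/(q+3)$ |
|---|---|---|---|
| $\mathcal S^2_{\rm net}$ | $d+3/2$ | $2d$ | $2d$ |
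| $\mathcal S^2_{\rm IP}$ | $3(d+2)/2$ | $d$ | $D_\star$ |
| $\mathcal S_{\rm prod}$ | $d+3$ | $d$ | $2d$ |

Take $m=n^{1/(2\alpha+D)}$ and $\delta=m^{-\alpha}$. Then $n\delta^2=m^D$ and $Rn^{-1/2}(n\delta^2)^{-3/(2q)}=C\delta^2$.

Set $\rho=\delta\log^3n\le1$. By (4) and (11), Lemma A.3 applies with $\mathcal D=\mathcal D_q(2R,2\rho)$. Lemma B.5 with $t=\delta$ gives

$$\mathfrak R(\mathcal D)\le C(\rho\delta+\delta^2)\log^2n\le C\rho^2/\log n.$$

This proves (2) for all three classes. □

### C.2 Overfitting and proof of Proposition 4.3

Fix a nonzero smooth $\varphi$ supported in $(0,1)^d$ with values in $[0,1]$. For $a\in\{0,\dots,m-1\}^d$, put $\varphi_a(x)=\varphi(mx-a)$ and $\phi_a(x,y)=\varphi_a(x)\zeta(y)y^{(1)}$, where $y^{(1)}$ is the first coordinate of $y$.

**Lemma C.1.** *If $m^d\le n$, then $\sum_a|G\phi_a|\ge c\sqrt{m^d/n}$ with probability at least $1-e^{-cm^d}$.*

*Proof.* Group the indices of each batch into disjoint couples, leaving at most one index unused. There are at least $n/3$ couples. Condition on all the $X$'s, the unused $Y$'s, and the unordered set of $Y$'s in each couple. The orientations of the couples are then independent, and both orientations have probability at least $(1+e^{4M})^{-1}$.

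Exchanging $Y$'s within a batch leaves $G\phi_a-n^{-1}\sum_i\phi_a(X_i,Y_i)$ unchanged. Reversing the couple $(i,j)$ therefore changes $G\phi_a$ by $\pm\xi_{ij}/n$, where

$$\xi_{ij}=\{\varphi_a(X_i)-\varphi_a(X_j)\}\,(Y_i^{(1)}-Y_j^{(1)}).$$

Put $U=\sum\xi_{ij}^2$, summed over couples. Let $Z$ be the difference of two conditionally independent copies of $nG\phi_a$. It is a sum of independent symmetric variables, with conditional moments $\mathbb EZ^2\ge cU$ and $\mathbb EZ^4\le3U^2$. Hölder's inequality gives $\mathbb E|Z|\ge(\mathbb EZ^2)^{3/2}/(\mathbb EZ^4)^{1/2}$. Removing the conditioning, we obtain $\mathbb E|G\phi_a|\ge c\,\mathbb E\sqrt U/n$.

The variables $\xi_{ij}^2$ are independent and lie in $[0,1]$. Each has mean at least $cm^{-d}$, since $dP/dQ\ge e^{-M}$. Thus $\mathbb EU\ge cn/m^d\ge c$ and $\mathbb EU^2\le(\mathbb EU)^2+\mathbb EU$. The same Hölder inequality yields $\mathbb E\sqrt U\ge c\sqrt{n/m^d}$. Summing over $a$,

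$$\mathbb E\sum_a|G\phi_a|\ge c\sqrt{m^d/n}.$$

The sum is the maximum of $G\Delta$ over the signed sums $\Delta=\sum_a\pm\phi_a$, which are bounded by one on the cube. Replacing a pair changes its own row and column terms by at most a constant, and each other row or column term in its batch by at most $C/K$. The sum therefore changes by at most $C/n$. McDiarmid's inequality completes the proof. □

*Proof of Proposition 4.3.* Lemma B.2 at resolution $\delta_n^{-1/\alpha}$ gives $s_0$ with $\|s_0-s^\star\|_\infty\le C\delta_n$ and $\|s_0\|_{\rm nuc}\le CR_n$. For a radius $R\ge R_n\log^{C_0}n$, put

$$\bar R=Rn^{-\gamma},\qquad t=\min\{1,\bar R^{\,d/(2d+3)}\}.$$

Then $t\ge\delta_n(\log n)^{C_0d/(2d+3)}$.

*Step 1: an event valid for all radii.* For each dyadic $u\in[n^{-1/2},n^{1/4}]$, apply Lemmas A.2 and B.5 to $\mathcal D_d(n^\gamma u^{3/d},(u+u^2)^{-1})$. The expected supremum of $|G|$ on this class is at most $C\log^2n$. Markov's inequality and a union bound show that, with high probability, all these suprema are at most $\log^4n$. By homogeneity and rounding of $u$,

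$$|G\Delta|\le C\log^4n\,\big\{\|\Delta\|_\circ(u+u^2)+\bar Ru^{-3/d}\big\}\tag{13}$$

for all $R>0$, all $\Delta\in2R\mathcal A_d$, and all $u$ in this range.

We also work on the event of Lemma B.3, and on those of Lemma C.1 for all dyadic $m$ with $\log^2n\le m^d\le n$. Their intersection has high probability. The remaining steps are deterministic.

*Step 2: a competitor that fits noise.* Choose a dyadic $m$ with $m^d\le nt^2<(2m)^d$. Since $nt^2\ge n\delta_n^2$ grows polynomially, Step 1 covers this $m$. Set

$$s_1=c_1t\sum_a\operatorname{sign}(G\phi_a)\,\phi_a .$$

By (8), $\|s_1\|_{\rm nuc}\le Cc_1t(nt^2)^\gamma\le Cc_1R$. For a small constant $c_1$, Lemma B.1 places $s_0+s_1$ in $\mathcal S^2_{\rm IP}(R)$. Hence $\widehat L_K(\widehat s)\le\widehat L_K(s_0+s_1)$, and (6) gives

$$G(\widehat s-s_0)\ge Gs_1-\tfrac12\|s_0+s_1-s^\star\|_\infty^2\ge cc_1t^2-c_1^2t^2-C\delta_n^2\ge c_2t^2.\tag{14}$$

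The last inequality uses a sufficiently small $c_1$ and $t/\delta_n\to\infty$.

*Step 3: radii above $n^\gamma$.* Suppose that $\bar R>1$, and put $\mu=K^{2/d}\log n$. Comparing with the multiple $(\bar R/\mu)s^\circ$ of the score in Lemma B.3 gives $\widehat L_K(\widehat s)\le Ke^{-\bar R/\mu}$.

Let $w$ be the total weight of the terms with $j\ne i$ in (5), so that $e^{-2M}/2\le w\le1$. The loss of row $i$ is at least $\log(1+e^{\widehat s_{ij}-\widehat s_{ii}})$ for each such $j$, and likewise for columns. Averaging with the weights in (5) and applying Jensen's inequality,

$$w\log\big(1+e^{-G\widehat s/w}\big)\le\widehat L_K(\widehat s)\le Ke^{-\bar R/\mu}.$$

If $\bar R\ge C_1\mu\log K$ with $C_1$ large, this implies $G\widehat s\ge w\bar R/(2\mu)$. Since $|Gs_0|\le C$, we obtain $G(\widehat s-s_0)\ge c\bar R/\mu$. Otherwise, (14) gives $G(\widehat s-s_0)\ge c_2\ge c\bar R/(\mu\log K)$.

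*Step 4: from training fit to test error.* Let $\tau=1$ if $\bar R\le1$, and $\tau=K^{2/d}\log^2n$ otherwise. Steps 2 and 3 show that

$$G(\widehat s-s_0)\ge c\,\bar Rt^{-3/d}/\tau.$$

Apply (13) with $u=Bt$ and $B=(C_2\tau\log^4n)^{d/3}$. This value of $u$ is admissible, because $\bar R>1$ is allowed only when $K\le\delta_n^{-1/2}\le n^{1/4}$. For large $C_2$, the second term of (13) is at most half of the lower bound above. Using $\bar Rt^{-3/d}\ge t^2$ and $u+u^2\le2B^2t$, we conclude that

$$\|\widehat s-s_0\|_\circ\ge\frac{c\,t}{\tau B^2\log^4n}.$$

If $\bar R\le1$, the right side is at least $t/\log^Cn$, with $C$ independent of $C_0$. This exceeds $\delta_n\log n$ when $C_0$ is large. If $\bar R>1$, it is at least

$$K^{-4/3-2/d}\log^{-C}n\ge\delta_n^{13/15}\log^{-C}n\ge\delta_n\log n.$$

In both cases $\|\widehat s-s^\star\|_\circ\ge2\delta_n$, and (4) gives $\mathrm{Err}(\widehat s)\ge\delta_n^2$. □

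### C.3 Proof of Theorem 4.4

Take $P$ from Lemma B.4 with $L=2$ and $m=\lceil\delta_n^{-1/\alpha}\log^{C_1}n\rceil$. Since $R_n=(\delta_n^{-1/\alpha})^{3(d+2)/2-\alpha}$, we can choose $C_1$ so that

$$cm^{3(d+2)/2-\alpha}\ge R_n\log^{C_0}n.$$

At radii up to $R_n\log^{C_0}n$, Lemma B.4 gives $\mathrm{Err}(\widehat s)\ge cm^{-2\alpha}\ge\delta_n^2\log^{-C}n$. At all larger radii covered by the theorem, Proposition 4.3 gives $\mathrm{Err}(\widehat s)\ge\delta_n^2$. □

## D DEEP ENCODERS

We use the following consequence of Golowich et al. (2018, Theorem 1). On a cube of fixed dimension, the scalar ReLU networks of fixed depth with $\nu\le R$ have $\mathfrak R\le CR/\sqrt n$, regardless of their widths.

### D.1 Proofs of Theorem 5.1 and Corollary 5.2

*Proof of Theorem 5.1.* Apply Lemma B.3 with the whole sample as one batch. With high probability, it gives a score $s^\circ$ of radius $R^\circ=n^{(d+7)/(2d)}\log n$. For every $T>0$, the loss of $Ts^\circ$ on any batch is at most $ne^{-T}$.

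A minimizer at radius $R$ therefore has loss at most $ne^{-R/R^\circ}$. If this loss is at least $n^{-A}$, then $R\le(A+1)R^\circ\log n$.

For a weight-decay minimizer of radius $R$, compare with finite networks approaching $Ts^\circ$, where $T=(A+1)\log n$. This gives

$$2L\lambda R^{1/L}\le n^{-A}+2L\lambda(TR^\circ)^{1/L}.$$

Since $\lambda\ge n^{-A}$, again $R\le CR^\circ\log n$. Proposition 4.2 now proves (3). The rank statement follows from (10), because

$$\Big(\frac13+\frac2d\Big)\Big(\frac32+\frac2d\Big)>\frac{d+7}{2d}.\qquad\square$$

*Proof of Corollary 5.2.* Choose $D'$ strictly between $3d-2\alpha-17$ and $d(3d+4-2\alpha)/(d+7)$. The second number exceeds the first by $(119+14\alpha)/(d+7)$. For $m=\lfloor n^{1/D'}\rfloor$, the quantity $m^{3d/2+2-\alpha}$ is polynomially larger than the radius in Theorem 5.1. Lemma B.4 then gives the lower bound.

For the upper bound, expand a score over the last hidden units of both encoders, as in (11). It lies in $R$ times the closed absolutely convex hull of the products $u(x)_+v(y)_+$, where $u,v$ are scalar networks of depth $L-1$ and norm at most one. These factors are bounded by $\sqrt{d+1}$. Contraction and the identity $4ab=(a+b)^2-(a-b)^2$ give $\mathfrak R(\mathcal S^L_{\rm IP}(R))\le CR/\sqrt n$.

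Take $m=n^{1/(3d+2\alpha+6)}$ and $R=Cm^{3(d+2)/2-\alpha}$, so that $R/\sqrt n=Cm^{-2\alpha}$. Lemmas B.1 and B.2 supply $s_0$. Lemma A.3 with $\rho^2=m^{-2\alpha}\log n$ gives the stated error.

Finally, Lemma A.2 shows that $|G\widehat s|+|Gs_0|=o(1)$ with high probability. Since $\|s_0-s^\star\|_\infty=o(1)$, inequality (6) gives

$$\widehat L_K(\widehat s)\ge\widehat L_K(s^\star)-o(1)\ge\log(1+e^{-2M})-o(1).$$

Hence $\widehat s$ is moderately regularized. □

### D.2 Proof of Proposition 5.3

*(i)* On $[-1,1]$, the derivative of $t\mapsto\operatorname{dist}(t,\mathbb Z)^2$ has bounded variation. This function is therefore an integral of ReLU units against a finite signed measure. Consequently $\frac1{16}-\sum_j\operatorname{dist}(x^{(j)}-y^{(j)},\mathbb Z)^2$ is a uniform limit of depth-two networks of bounded norm. One more ReLU layer, with a constant unit for $b_0$, shows that $s^\star\in\mathcal S^3_{\rm net}(R)$ for a constant $R$.

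Apply Lemma A.3 with $\delta=0$ and $\rho^2=n^{-1/2}\log n$. The scores in this class are uniformly bounded, so the resulting bound on $\mathrm{Err}$ also bounds $\mathrm{Err}_Q$.

*(ii)* The kernel $s^\star$ is a convolution on the torus, so its singular values are the moduli of its Fourier coefficients $a_\omega$, $\omega\in\mathbb Z^d$. The Fourier transform of $(1-|z|^2)_+$ is a positive multiple of $|\xi|^{-d/2-1}J_{d/2+1}(2\pi|\xi|)$ (Stein & Weiss, 1971, Chapter IV). Rescaling and the large-argument expansion of the Bessel function give, for a fixed phase $\theta_d$,

$$a_\omega=c_d\,|\omega|^{-(d+3)/2}\big\{\cos(\pi|\omega|/2-\theta_d)+O(|\omega|^{-1})\big\}.$$

If $\omega^{(1)}\ge|\omega|/2$, then $|\omega+e_1|-|\omega|\in[1/2,1]$. The phases at $\omega$ and $\omega+e_1$ thus differ by an amount in $[\pi/4,\pi/2]$, so one of the two cosines has modulus at least $\sin(\pi/8)$. For large $m$, at least $cm^d$ coefficients therefore have modulus at least $cm^{-(d+3)/2}$. It follows that

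$$\sigma_k(s^\star)\ge ck^{-1/2-3/(2d)}.$$

Let $R=Cn^{(d+7)/(2d)}\log^2n$ and $k_0=CR^{2d/(3d+1)}$. Subtracting a constant $b$ is a rank-one perturbation. Hence (3) gives

$$\sigma_k(\widehat s-b)\le\sigma_{k-1}(\widehat s)\le\tfrac12\sigma_k(s^\star)\qquad\text{for all }k\ge k_0.$$

Mirsky's inequality states that $\|s-s'\|_{L^2(Q)}^2\ge\sum_k\{\sigma_k(s)-\sigma_k(s')\}^2$. It yields

$$\mathrm{Err}_Q(\widehat s)\ge\frac14\sum_{k\ge k_0}\sigma_k(s^\star)^2\ge ck_0^{-3/d}\ge cR^{-6/(3d+1)}.$$

Since $3(d+7)/\{d(3d+1)\}<(d+7)/d^2$, the right side exceeds $n^{-(d+7)/d^2}$ for large $n$. □
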